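\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{{\sf K}}
\newcommand{\Ex}{{\sf E}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clD}{\mathcal{D}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\Mob}{\mathbb{G}}
\newcommand{\tF}{\tilde F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\def\qed{\nobreak\hfill\mbox{\rule{1.3ex}{1.3ex}}}

\title{\LARGE \bf Sharp Spectral Gaps for Matrix Fisher Posteriors\\ and the Feedback Particle Filter on $SO(n)$}
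\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain of the feedback particle filter (FPF) solves a Poisson equation that is controlled by the spectral gap of the posterior. In attitude estimation on $SO(n)$ with noise-free kinematics, isotropic direction measurements and a uniform or matrix Fisher prior, the posterior is a matrix Fisher distribution, with density proportional to $\exp\Tr(F^Tx)$. This paper proves that every such distribution has spectral gap at least $1$, whatever $n$ and $F$, and at least $n-m-1$ if $F$ has rank $m\le n-2$. Both constants are optimal. The Langevin diffusion mixes from every initial point in time $O(\log n)$, uniformly in $F$. Analogous results hold for matrix Bingham distributions on real Grassmannians. The proof is a maximum principle over a M\"obius-invariant family of spheres and uses no convexity. For the model above, the FPF is shown to be exact, with a mean-square gain that is bounded uniformly in time and in the data. The error of its polynomial Galerkin approximation, with exact expectations, is also bounded. The rate is independent of $n$ when $m/n$ stays below one and the signal-to-noise ratio per entry is bounded. An example shows that an almost sure gap can fail under process noise.
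\end{abstract}

\section{Introduction}
\label{sec:intro}

Estimation of a rotation from noisy directions is the basic filtering problem on a matrix Lie group. It appears on $SO(3)$ in navigation, and on $SO(n)$ and its quotients in frame and subspace estimation. Its posteriors are the matrix Fisher and matrix Bingham distributions \cite{khatri,lee,hoff}, which take the place that the Gaussian has in linear filtering. They are not log-concave. A generic matrix Fisher density on $SO(n)$ has $2^{n-1}$ critical points.

Zhang, Taghvaei and Mehta \cite{ZTM,ZTM2} extended the feedback particle filter (FPF) of \cite{YMM} to matrix Lie groups. Their exactness theorem assumes an admissible gain, and Remark~2 of \cite{ZTM} leaves open the spectral estimates for the posterior that are needed to control it. To be useful, such an estimate has to survive the accumulation of data and the growth of the dimension. The aim here is to find the best estimate of this kind for the posteriors above. There are three contributions.

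\smallskip
\noindent{$\bullet$ \bf Sharp spectral gap.}
Every matrix Fisher distribution on $SO(n)$ has spectral gap at least $1$. If its parameter has rank $m\le n-2$, the gap is at least $n-m-1$. Every matrix Bingham distribution on a real Grassmannian has gap at least $4$. None of these constants can be improved.

\smallskip
\noindent{$\bullet$ \bf Uniform mixing.}
The associated Langevin diffusions reach equilibrium in total variation in time $O(\log n)$. The bound holds for every parameter and every initial point, including the saddles and the minimum of the density.

\smallskip
\noindent{$\bullet$ \bf Gain function and Galerkin approximation.}
For noise-free kinematics, isotropic direction measurements and a matrix Fisher prior, the FPF is exact and admissible. Its mean-square gain is bounded by the posterior variance of the sensor, for all times and all data. A convergence rate is obtained for the polynomial Galerkin gain computed with exact expectations. For sensors whose number is a fixed fraction of $n$, at a bounded signal-to-noise ratio per entry, this rate does not depend on $n$.

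\medskip
In Euclidean space, Poincar\'e inequalities for the FPF are known under additional conditions on the model \cite{LMMR,PRS}; see also \cite[Remark~3.4]{survey}. On $SO(n)$, the standard criteria \cite{BGL} degrade as data accumulate. The Bakry--\'Emery bound $(n-2)/2-2\|F\|$ becomes negative, and the Holley--Stroock bound is exponentially small in the trace norm of $F$. Other results for Gibbs measures on manifolds rest on quantitative hypotheses about the potential \cite{LiErdogdu,Capel}. The closest earlier results concern the sphere, which corresponds to $m=1$. There, inequalities that are uniform in the field are known \cite{ZQM,LMZ}, and rotational symmetry about the field is available. A general matrix Fisher distribution has no continuous symmetry. Polynomial-time samplers that do not use the Langevin diffusion exist for the Bingham distribution on the sphere \cite{GLLR} and for unitary orbits \cite{LMV}. For the matrix Fisher distribution on $SO(n)$ with general $n$ and $F$, the author knows of no earlier gap that is uniform in $F$.

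The proof combines classical ingredients. Gradient flows of linear functions on the classical groups are fractional linear \cite{DV}, a fact familiar from coupled oscillators \cite{MMS}. Fractional linear maps preserve the lines of these spaces \cite{Chow}, and logarithmic energy on a sphere is conformally invariant \cite{Beckner}. Bounding an eigenvalue by maximizing over configurations of points is in the spirit of \cite{AC}. The new step is to maximize a conformally invariant norm over all lines, or over their higher-dimensional analogues. At the maximum, the data drop out of the estimate.

\smallskip
Notation is fixed in Sec.~\ref{sec:prelim}, and the model is stated in Sec.~\ref{sec:problem}. Sec.~\ref{sec:gap} contains the spectral estimates, and Sec.~\ref{sec:FPF} applies them to the filter. Examples, including one that shows the role of the assumptions, follow in Sec.~\ref{sec:examples}. Proofs are collected in the appendix.

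\section{Preliminaries}
\label{sec:prelim}

Let $G=SO(n)$ with $n\ge2$. Its Lie algebra $\clG=so(n)$ carries the inner product $\langle V,W\rangle_\clG=\frac12\Tr(V^TW)$, as in \cite{ZTM}. The matrices $e_ie_j^T-e_je_i^T$, $i<j$, form an orthonormal basis. A sum over $E$ always runs over an orthonormal basis, and none of the sums below depends on its choice. In particular $\sum_EE^TE=(n-1)I$. For $f\in C^\infty(G)$, set
\[
 E\cdot f(x)=\frac{\ud}{\ud t}\Big|_{t=0}f(xe^{tE}),\qquad |\grad f|^2=\sum_E(E\cdot f)^2 .
\]
The Laplacian is $\Delta f=\sum_EE\cdot(E\cdot f)$. The Frobenius and operator norms of a matrix are written $|\cdot|$ and $\|\cdot\|$.

The {\em spectral gap} of a probability measure $\pi$ on $G$ is
\[
 \gap(\pi)=\inf_f\ \pi(|\grad f|^2)\big/\Var_\pi(f),
\]
where $f$ ranges over smooth functions of nonzero variance. The Haar measure $\ud x$ has gap $n-1$.

For $F\in\R^{n\times n}$, the {\em matrix Fisher distribution} is
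\[
 \mu_F(\mathrm{d}x)=\rho_F(x)\ud x,\qquad \rho_F(x)\propto\exp\Tr(F^Tx).
\]
Its {\em Langevin diffusion} has the generator
\[
 \clL_Ff=\Delta f+\langle\grad\log\rho_F,\grad f\rangle
\]
and the semigroup $P_t=e^{t\clL_F}$. The operator $-\clL_F$ is elliptic and self-adjoint in $L^2(\mu_F)$, and $\gap(\mu_F)$ is its smallest nonzero eigenvalue. Total variation distance is normalized to be at most one.

\section{Nonlinear Filtering Problem on $SO(n)$}
\label{sec:problem}

\subsection{Problem statement}

The signal and the observation are
\begin{subequations}\label{eq:model}
\begin{align}
 \ud X_t&=X_t\,\Omega_t\ud t,\qquad X_0\sim\mu_{F_0},\\
 \ud Z_t&=A^TX_t\ud t+\ud W_t .
\end{align}
\end{subequations}
The angular velocity $\Omega_t\in\clG$ is known and continuous in $t$. The columns of the nonzero matrix $A\in\R^{n\times p}$ are reference directions, scaled by the precision of their sensors. The entries of $W_t\in\R^{p\times n}$ are independent standard Wiener processes, independent of $X_0$. The choice $F_0=0$ gives the uniform prior.

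The observation has $np$ real-valued components. They are indexed by $j$, with sensor functions $h_j(x)=\Tr(C_j^Tx)$. Here $\sum_jC_j\ud Z^j_t=A\ud Z_t$, and
\begin{equation}
 \sum_jh_j(x)^2=|A|^2\quad\text{for all }x\in G. \label{eq:const}
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the columns of $A$ and $F_0$. Put
\begin{equation}
 m=\operatorname{rank}\Pi,\qquad \lambda=\max\{n-m,1\}. \label{eq:lambda}
\end{equation}

\subsection{Filtering equation}

Write $\pi_t^*$ for the law of $X_t$ given $\mathcal Z_t=\sigma(Z_s:s\le t)$. Let $\dot U_t=U_t\Omega_t$ with $U_0=I$, so that $X_s=X_tU_t^TU_s$. By \eqref{eq:const}, the quadratic term of the log-likelihood does not depend on the state. Bayes' formula \cite{BainCrisan} therefore gives
\begin{equation}
 \pi_t^*=\mu_{F_t},\qquad F_t=\Big(F_0+\int_0^tA\ud Z_s\,U_s^T\Big)U_t. \label{eq:Ft}
\end{equation}
Thus $\ud F_t=F_t\Omega_t\ud t+A\ud Z_t$ and $\Pi F_t=F_t$. The parameter $F_t$ is unbounded and can be arbitrarily ill-conditioned. An estimate that holds for all data must allow for both.

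\section{Spectral Estimates}
\label{sec:gap}

\subsection{Matrix Fisher distributions}

The following theorem is the main result. It is proved in Appendices~\ref{apdx:spheres} and~\ref{apdx:gap}.

\medskip
\begin{theorem}\label{thm:gap}
Let $n\ge2$ and $0\le m\le n$. Then
\begin{equation}
 \inf_{\operatorname{rank}F\le m}\gap(\mu_F)=\max\{n-m-1,\,1\}. \label{eq:gap}
\end{equation}
Moreover, let $\Pi$ be an orthogonal projection of rank $m\ge1$ with $\Pi F=F$. Then $\clL_F$ preserves the class of smooth functions of $\Pi x$, and these functions satisfy
\begin{equation}
 \max\{n-m,1\}\,\Var_{\mu_F}(f)\le\mu_F(|\grad f|^2). \label{eq:gapS}
\end{equation}
\qed
\end{theorem}

\medskip
\begin{remark}
Infinitely precise observation of $m\le n-2$ directions leaves a uniform distribution on a copy of $SO(n-m)$, whose gap is $n-m-1$. Theorem~\ref{thm:gap} says that no other data produce a smaller gap. No nondegeneracy or sign condition on $F$ is required. \qed
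\end{remark}

\medskip
A spectral gap controls the diffusion only from initial laws that are not too far from equilibrium. The next result has no such restriction. Its proof is in Appendix~\ref{apdx:mix}.

\medskip
\begin{theorem}\label{thm:mix}
For all $n\ge2$, $F\in\R^{n\times n}$, $x\in SO(n)$ and $t\ge1$,
\[
 \|P_t(x,\cdot)-\mu_F\|_{TV}\le6n\sqrt t\,e^{-t}.
\]
\qed
\end{theorem}

\subsection{Matrix Bingham distributions}

Let $Gr(n,m)$, $1\le m\le n-1$, be the set of orthogonal projections $P$ of rank $m$ in $\R^n$. The group acts by $P\mapsto RPR^T$. Define $|\grad f|^2$, $\Delta$ and the Langevin diffusion as in Sec.~\ref{sec:prelim}, using the derivatives along this action. For symmetric $\Theta$, the {\em matrix Bingham distribution} $\beta_\Theta$ has density proportional to $\exp\Tr(\Theta P)$. It is the posterior of a uniformly distributed static subspace observed through $\ud Z_t=P\ud t+\ud W_t$, with $\Theta=(Z_t+Z_t^T)/2$. The proof of the next theorem is in Appendix~\ref{apdx:bingham}.

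\medskip
\begin{theorem}\label{thm:bingham}
For all $1\le m\le n-1$, $\inf_\Theta\gap(\beta_\Theta)=4$. For every $\Theta$, every initial point and every $t\ge1/4$, the law of the Langevin diffusion at time $t$ is within $12n\sqrt t\,e^{-4t}$ of $\beta_\Theta$ in total variation. \qed
\end{theorem}

\section{Feedback Particle Filter on $SO(n)$}
\label{sec:FPF}

\subsection{Particle dynamics}

For each $F$, put $\hat h_j=\mu_F(h_j)$ and let $\phi_j$ be the zero-mean solution of the Poisson equation
\begin{equation}
 \mu_F\big(\langle\grad\phi_j,\grad\psi\rangle\big)=\mu_F\big((h_j-\hat h_j)\psi\big)
 \label{eq:poisson}
\end{equation}
for all $\psi\in H^1(G)$. The gain $\K_j(F,x)\in\clG$ is defined by $x\,\K_j=\grad\phi_j$. The FPF of \cite{ZTM} for the model \eqref{eq:model} is
\begin{align}
 \ud X_t^i={}&X_t^i\,\Omega_t\ud t \notag\\
 &+\sum_jX_t^i\,\K_j\circ\Big(\ud Z_t^j-\frac{h_j(X_t^i)+\hat h_j}{2}\ud t\Big), \label{eq:FPF}
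\end{align}
with $\K_j$ and $\hat h_j$ evaluated at $F=F_t$. As in \cite[Prop.~1]{ZTM}, the Stratonovich correction is taken in the state variable only. That is, with $u=-\frac12\sum_j(h_j+\hat h_j)\K_j$, every smooth $f$ satisfies
\begin{align}
 \ud f(X^i_t)={}&\Big((\Omega_t+u)\cdot f+\frac12\sum_j\K_j\cdot(\K_j\cdot f)\Big)\ud t\notag\\
 &+\sum_j\K_j\cdot f\ud Z_t^j . \label{eq:ito}
\end{align}
The {\em mean-square gain} is $\clE_t=\sum_j\pi_t^*(|\K_j|_\clG^2)$. The following theorem is proved in Appendix~\ref{apdx:FPF}.

\medskip
\begin{theorem}\label{thm:FPF}
Consider the model \eqref{eq:model}, with $\lambda$ as in \eqref{eq:lambda}. Let $X_0^i\sim\mu_{F_0}$ be independent of $(X_0,W)$. Then \eqref{eq:FPF} has a unique strong solution for all $t\ge0$, and the law of $X_t^i$ given $\mathcal Z_t$ is $\pi_t^*$. Almost surely, for all $t$,
\begin{equation}
 \clE_t\le\frac1\lambda\sum_j\Var_{\pi_t^*}(h_j)\le\frac{|A|^2}{\lambda}. \label{eq:energy}
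\end{equation}
In particular, $(u,\K)$ is admissible in the sense of \cite[Def.~1]{ZTM}. With $I(\cdot\,;\cdot)$ denoting mutual information,
\begin{equation}
 \Ex\int_0^T\clE_t\ud t\le\frac2\lambda\,I(X_0;Z_{[0,T]}). \label{eq:info}
\end{equation}
\qed
\end{theorem}

\medskip
\begin{remark}
Exactness on a bounded time interval follows from smoothness and compactness alone. Theorem~\ref{thm:gap} is what makes \eqref{eq:energy} uniform in time, data and dimension. The first inequality in \eqref{eq:energy} is the one satisfied by a Kalman gain whose covariance is at most $I/\lambda$. For $m\le n/2$ unit directions and a uniform prior, it gives $\clE_t\le1$, although there are $nm$ observation channels. \qed
\end{remark}

\subsection{Galerkin approximation}

Let $\mathcal P_r$ be the space of polynomials of degree at most $r$ in the entries of $\Pi x$. Let $\K_j^{(r)}$ be the Galerkin gain of \cite{ZTM} for this space, computed with exact expectations under $\pi_t^*$. It is obtained by imposing \eqref{eq:poisson} with $\phi_j,\psi\in\mathcal P_r$. Its error is
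\[
 \clE_t^{(r)}=\sum_j\pi_t^*\big(|\K_j-\K_j^{(r)}|^2_\clG\big).
\]
The next theorem is proved in Appendix~\ref{apdx:galerkin}.

\medskip
\begin{theorem}\label{thm:galerkin}
There is a numerical constant $C$ such that, for the model \eqref{eq:model}, all $t\ge0$ and all $r\ge1$,
\[
 \clE_t^{(r)}\le C\,\frac{n|A|^2}{\lambda^2}\,r^{-\lambda/(2\Lambda_t)},\qquad\Lambda_t=\max\{\|F_t\|,\lambda\}.
\]
\qed
\end{theorem}

\medskip
\begin{remark}
Theorem~\ref{thm:gap} also applies to the linear system of the Galerkin scheme. For any smooth basis $\{\psi_l\}$, the matrix with entries $\pi_t^*(\langle\grad\psi_l,\grad\psi_{l'}\rangle)$ dominates the posterior covariance matrix of the basis. \qed
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{$SO(2)$}

In the phase coordinate, after a shift, $\clL_F=\partial_\theta^2-\kappa\sin\theta\,\partial_\theta$. For $f=\sum_l\hat f_le^{il\theta}$, consider the squared seminorm $\sum_l|l||\hat f_l|^2$. Since
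\[
 \sin\theta\,\partial_\theta e^{il\theta}=\tfrac l2\big(e^{i(l+1)\theta}-e^{i(l-1)\theta}\big),
\]
the drift is skew-symmetric for this seminorm. The operator $\partial_\theta^2$ is at most $-1$. Every nonzero eigenvalue of $\clL_F$ is therefore at most $-1$, whatever $\kappa$. The general proof carries this computation to a well-chosen circle or sphere.

The circle also shows that the assumptions on the model matter. With the single sensor $\cos\theta$, which violates \eqref{eq:const}, the posterior from a uniform prior concentrates on two points, and its gap tends to zero. Process noise has the following effect, proved in Appendix~\ref{apdx:noise}.

\medskip
\begin{proposition}\label{prop:noise}
On $SO(2)$, let $A=e_1$, take the uniform prior, and let the phase be a standard Brownian motion. Then $\gap(\pi_t^*)<\epsilon$ with positive probability, for every $t>0$ and $\epsilon>0$. \qed
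\end{proposition}

\subsection{$SO(3)$}

For the model \eqref{eq:model} with any number of directions, $\gap(\pi_t^*)\ge1$ and $\clE_t\le|A|^2$ at all times. This includes ambiguous data such as $F=s\diag(1,1,-1)$ with large $s$, for which the density is maximal on a whole projective plane. For one unit direction and a uniform prior, \eqref{eq:energy} gives $\clE_t\le1/2$, with equality at $t=0$.

\subsection{$SO(n)$ for large $n$}

A typical entry of $X_t$ has size $n^{-1/2}$. For unit directions, the signal-to-noise ratio per entry at time $t$ is therefore $t/n$. The following corollary is proved in Appendix~\ref{apdx:galerkin}.

\medskip
\begin{corollary}\label{cor:large}
Fix $\alpha<1$ and $\tau>0$, and put $b_\tau=\max\{1,\tau+3\sqrt\tau\}$. Let $F_0=0$, let $A$ have $m\le\alpha n$ orthonormal columns, and let $t\le\tau n$. With probability at least $1-e^{-n/2}$,
\[
 \clE_t^{(r)}\le C_{\alpha,\tau}\,r^{-(1-\alpha)/(2b_\tau)}\,\clE_t\quad\text{for all }r\ge1,
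\]
where $C_{\alpha,\tau}$ depends only on $\alpha$ and $\tau$. \qed
\end{corollary}

\medskip
A prescribed relative accuracy is thus reached with a degree that does not depend on $n$. The number of basis functions, at most $(nm+1)^r$, is then polynomial in $n$. No smallness of $\tau$ is required.

\section{Conclusions}

The optimal spectral gap was determined for matrix Fisher distributions on $SO(n)$ and for matrix Bingham distributions on real Grassmannians, together with mixing bounds that are uniform in the parameter. For attitude filtering without process noise, these estimates control the FPF gain and its Galerkin approximation.

Three questions are not answered here. The first is the error caused by finitely many particles and by time discretization. The second is whether a dimension-free gap holds with high probability under process noise; Proposition~\ref{prop:noise} excludes only an almost sure bound. The third is whether a logarithmic Sobolev inequality holds with the same uniformity.

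\appendix

\subsection{Invariant spheres and a maximum principle}
\label{apdx:spheres}

{\em Reduction.} Let $1\le m\le n$ and $\Pi F=F$. Write $\Pi=OO^T$, where $O\in\R^{n\times m}$ has orthonormal columns, and take $O=I$ if $m=n$. Then $y=x^TO$ ranges over
\[
 M=\{y\in\R^{n\times m}:y^Ty=I\}\quad\text{if }m<n,
\]
and over $M=SO(n)$ if $m=n$. Functions of $\Pi x$ are functions of $y$. On them, $E$ acts as $-D_E$, where
\[
 D_Ef(y)=\frac{\ud}{\ud t}\Big|_{t=0}f(e^{tE}y).
\]
With $\tF=F^TO$, one has $\|\tF\|=\|F\|$ and $\Tr(F^Tx)=\Tr(\tF^Ty)$. Also
\[
 \sum_E\Tr(\tF^TEy)\,Ey=(\tF y^T-y\tF^T)y=\tF-y\tF^Ty .
\]
So $\clL_F$ acts on these functions as the elliptic operator
\begin{equation}
 \clL=\sum_ED_E^2+V,\qquad V(y)=\tF-y\tF^Ty, \label{eq:L}
\end{equation}
on the compact connected manifold $M$.

\smallskip
{\em Fractional linear maps.} Let $\Mob$ be the identity component of the group that preserves the form $|w|^2-|v|^2$ on $\R^n\times\R^m$. The $m$-dimensional null subspaces are exactly the graphs $\Gamma_y=\{(yv,v):v\in\R^m\}$ with $y^Ty=I$. Hence $\Mob$ acts on $M$ by $\Gamma_{g(y)}=g\Gamma_y$. In blocks,
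\[
 g=\begin{bmatrix}a&b\\c&d\end{bmatrix},\quad g(y)=(ay+b)N_y^{-1},\quad N_y=cy+d .
\]
Evaluating the form on $\Gamma_y\times\Gamma_z$ gives
\begin{equation}
 I-g(y)^Tg(z)=N_y^{-T}(I-y^Tz)N_z^{-1}. \label{eq:cocycle}
\end{equation}
The matrices
\begin{equation}
 \mathbf E=\begin{bmatrix}E&0\\0&0\end{bmatrix},\qquad
 \mathbf F=\begin{bmatrix}0&\tF\\\tF^T&0\end{bmatrix} \label{eq:gens}
\end{equation}
lie in the Lie algebra of $\Mob$. Differentiation shows that they generate the vector fields $D_E$ and $V$.

\smallskip
{\em Spheres.} Put $k=\max\{n-m,1\}$. For $y_0\in M$ and a subspace $U\subset\R^m$ of dimension $n-k-1$, call
\[
 S=\{y\in M:yv=y_0v\text{ for all }v\in U\}
\]
a {\em sphere}. The codimension of $U$ is one if $m<n$, and two if $m=n$. The space $\clH=(y_0U)^\perp\subset\R^n$ has dimension $k+1$. For a unit vector $v_0\perp U$, the map $y\mapsto yv_0$ identifies $S$ with the unit sphere of $\clH$. The chordal distance $|y-z|_S=|yv_0-zv_0|$ does not depend on the choice of $v_0$. The subgroup $SO(\clH)$ preserves $S$ and acts on it by rotations.

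Any two points of $M$ are joined by a finite chain of spheres. If $m<n$, this is because a reflection of $\R^n$ changes $y$ by a matrix of rank at most one, and reflections generate a transitive group. If $m=n$, then $y^Tz$ is a product of at most $n/2$ plane rotations, so at most $n/2$ circles are needed.

For smooth $f$, let $f_l$ be the component of $f|_S$ in the spherical harmonics of degree $l$. With $L^2$ norms taken for the uniform probability measure on $S$, define
\begin{align*}
 \|f\|_S^2&=\sum_{l\ge1}\gamma_l\|f_l\|_{L^2}^2,\qquad\gamma_l=l(l+1)\cdots(l+k-1),\\
 \clD_S(f)&=\sum_{l\ge1}l(l+k-1)\,\gamma_l\|f_l\|_{L^2}^2 .
\end{align*}
Then $\clD_S(f)\ge k\|f\|_S^2$. Also $\|f\|_S=0$ only if $f$ is constant on $S$.

\medskip
\begin{lemma}\label{lem:inv}
If $S$ is a sphere and $g\in\Mob$, then $g(S)$ is a sphere, and $\|f\circ g\|_S=\|f\|_{g(S)}$.
\end{lemma}

\smallskip
{\em Proof.} The set $S$ consists of the $y$ whose graph contains $\{(y_0v,v):v\in U\}$. Hence $S'=g(S)$ is the sphere defined by $g(y_0)$ and $U'=N_{y_0}U$. For $y\in S$, the matrix $N_y$ agrees with $N_{y_0}$ on $U$. It therefore induces an invertible map $\R^m/U\to\R^m/U'$. Let $J(y)>0$ be the absolute value of its determinant, for the Euclidean quotient norms.

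For $y,z\in S$, the bilinear form $v^T(I-y^Tz)w$ vanishes when $v$ or $w$ lies in $U$. So it descends to $\R^m/U$. If $m<n$, its determinant there is $1-(yv_0)^T(zv_0)=\frac12|y-z|_S^2$. If $m=n$, then $y^Tz$ rotates $U^\perp$ by some angle $\theta$, and the determinant is $2-2\cos\theta=|y-z|_S^2$. In both cases, \eqref{eq:cocycle} gives
\begin{equation}
 |g(y)-g(z)|_{S'}^2=\frac{|y-z|_S^2}{J(y)J(z)}. \label{eq:product}
\end{equation}

For a smooth signed measure $\nu$ on $S$ of total mass zero, let
\[
 \mathcal I(\nu)=-\iint\log|y-z|_S\,\nu(\mathrm{d}y)\nu(\mathrm{d}z).
\]
By \eqref{eq:product}, $\mathcal I(g_*\nu)=\mathcal I(\nu)$, because the terms containing $\log J$ integrate to zero. On the $k$-sphere, the kernel $-\log|y-z|$ acts on harmonics of degree $l\ge1$ as multiplication by $c_k/\gamma_l$, where $c_k>0$ depends only on $k$ \cite{Beckner}. The Cauchy--Schwarz inequality then gives
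\[
 \|f\|_S^2=c_k\sup_{\nu\ne0}\ \nu(f)^2/\mathcal I(\nu).
\]
Since $\nu(f\circ g)=(g_*\nu)(f)$, the lemma follows. \qed

\medskip
For $\delta\ge0$ and a triple $\sigma=(S,y,z)$ with $y,z\in S$, define the quadratic form
\[
 Q_\sigma(f)=\|f\|_S^2+\delta\,(f(y)-f(z))^2 .
\]
The associated bilinear form is written $Q_\sigma(\cdot,\cdot)$. Every sphere is the image of a fixed sphere $S_0$ under an element of $SO(n)\times SO(m)\subset\Mob$. So $Q_\sigma(f)$ is a continuous function on the compact parameter set $SO(n)\times SO(m)\times S_0^2$, and it attains its maximum.

\medskip
\begin{lemma}\label{lem:max}
Let $f\in C^\infty(M)$, and let $\sigma=(S,y,z)$ maximize $Q_\sigma(f)$. Then, for every $\tF$,
\[
 Q_\sigma(f,\clL f)\le-\clD_S(f).
\]
\end{lemma}

\smallskip
{\em Proof.} Let $g_t$ be a one-parameter subgroup of $\Mob$. By Lemma~\ref{lem:inv}, $Q_\sigma(f\circ g_t)=Q_{g_t\sigma}(f)$. This is a smooth function of $t$ with a maximum at $t=0$. For $g_t=e^{t\mathbf F}$, its first derivative gives
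\[
 Q_\sigma(f,Vf)=0 .
\]
For $g_t=e^{t\mathbf E}$, its second derivative gives
\[
 Q_\sigma(f,D_E^2f)\le-Q_\sigma(D_Ef)\le-\|D_Ef\|_S^2 .
\]
Sum over an orthonormal basis of $so(n)$ that contains an orthonormal basis of $so(\clH)$, and keep only the latter terms on the right. The corresponding fields $D_E$ are tangent to $S$. They are skew-symmetric on each space of harmonics, and the sum of their squares is the Laplacian of $S$, with eigenvalues $-l(l+k-1)$. Hence the retained terms add up to $-\clD_S(f)$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}
\label{apdx:gap}

Let $f$ be a nonconstant eigenfunction on $M$, with $\clL f=-\zeta f$. It is smooth by ellipticity. Take $\delta=0$ and a maximizing sphere $S$. Since spheres connect $M$, $\|f\|_S>0$. Lemma~\ref{lem:max} gives
\[
 \zeta\|f\|_S^2\ge\clD_S(f)\ge k\|f\|_S^2 .
\]
So $\zeta\ge k$, which proves \eqref{eq:gapS}. The case $m=n$ gives $\gap(\mu_F)\ge1$ for every $F$.

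Now let $\operatorname{rank}F\le m\le n-2$. The case $m=0$ is the Haar measure, so assume $m\ge1$ and choose $\Pi$ of rank $m$ with $\Pi F=F$. The group $\{R\in G:RO=O\}\cong SO(n-m)$ acts on the left and preserves both the metric and $\mu_F$. Its orbits are the fibers of $x\mapsto y$. Averaging over this group is an orthogonal projection that commutes with $\clL_F$. On its range, the gap is at least $n-m$ by \eqref{eq:gapS}. A function in its kernel has mean zero on each fiber. Each fiber is an isometric copy of $SO(n-m)$ on which the conditional law is uniform. Such a function therefore satisfies $\mu_F(|\grad f|^2)\ge(n-m-1)\mu_F(f^2)$. This proves the lower bound in \eqref{eq:gap}.

For the upper bound with $m\le n-2$, take $F=s\diag(I_m,0)$ and $f(x)=x_{nn}$. As $s\to\infty$, $\mu_F$ converges weakly to the Haar measure on $\{I_m\}\times SO(n-m)$. Then $\Var_{\mu_F}(f)\to1/(n-m)$. Since $|\grad f|^2=1-x_{nn}^2$, the Rayleigh quotient tends to $n-m-1$. For $m>n-2$, use the example of rank $n-2$. \qed

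\subsection{Proof of Theorem \ref{thm:mix}}
\label{apdx:mix}

Take $m=n$, so that the spheres are circles. In terms of Fourier coefficients on $S$,
\[
 \|f\|_S^2=\sum_l|l||\hat f_l|^2,\qquad\clD_S(f)=\sum_l|l|^3|\hat f_l|^2 .
\]
For $y,z\in S$, the Cauchy--Schwarz inequality gives
\begin{equation}
 (f(y)-f(z))^2\le4\sum_{l\ne0}|l|^{-3}\,\clD_S(f)\le10\,\clD_S(f). \label{eq:osc}
\end{equation}
If $|f|\le1$, then $\sum_l|\hat f_l|^2\le1$, and H\"older's inequality gives
\begin{equation}
 \|f\|_S^6\le\clD_S(f). \label{eq:nash}
\end{equation}

Let $f$ be smooth with $|f|\le1$, so that $|P_tf|\le1$. Put $q_\delta(t)=\max_\sigma Q_\sigma(P_tf)$. This function is locally Lipschitz. At a time where it is differentiable, its derivative equals that of $Q_\sigma(P_tf)$ with $\sigma$ fixed at a maximizer. By Lemma~\ref{lem:max},
\[
 q_\delta'(t)\le-2\clD_S(P_tf)\quad\text{for almost every }t,
\]
where $S$ is the circle of that maximizer.

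For $\delta=0$, \eqref{eq:nash} gives $q_0'\le-2q_0^3$. Hence $q_0(1)\le1/2$, regardless of $q_0(0)$. Next fix $T\ge1$ and take $\delta=1/(10T)$. Then $q_\delta(1)\le1/2+4\delta\le1$. By \eqref{eq:osc}, $Q_\sigma\le(1+1/T)\clD_S$, so $q_\delta'\le-2(1-1/T)q_\delta$. It follows that
\[
 q_\delta(T)\le e^{-2(T-1)^2/T}\le e^{4-2T}.
\]
The oscillation of $P_Tf$ on any circle is thus at most $\sqrt{10T}\,e^{2-T}$. Any two points are joined by at most $n/2$ circles. Taking the supremum over $f$,
\[
 \|P_T(x,\cdot)-P_T(x',\cdot)\|_{TV}\le\tfrac n4\sqrt{10T}\,e^{2-T}\le6n\sqrt T\,e^{-T}.
\]
Averaging over $x'\sim\mu_F$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:bingham}}
\label{apdx:bingham}

Identify $P$ with its range. Here $D_E$ is the vector field $EP-PE$, and the generator is $\sum_ED_E^2+V$ with
\[
 V(P)=2(I-P)\Theta P+2P\Theta(I-P).
\]
The flow of $V$ maps a subspace to its image under $e^{2t\Theta}$. So $GL(n;\R)$ takes the place of $\Mob$.

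As circles, take the pencils of $m$-dimensional subspaces lying between two fixed subspaces $U_-\subset U_+$ of dimensions $m-1$ and $m+1$. The group $SO(n)$ is transitive on pencils. A point of a pencil is a line $\R w$ in the plane $\clH=U_+\cap U_-^\perp$, with $|w|=1$. Parametrize it by $\theta$, equal to twice the angle of $w$. The chordal distance between $\R w$ and $\R w'$ is then $2|\det(w,w')|$.

An element $g\in GL(n;\R)$ maps pencils to pencils and induces a linear map $\bar g$ on $U_+/U_-$. It multiplies the chordal distance by $|\det\bar g|/(|\bar gw||\bar gw'|)$. This has the product form \eqref{eq:product}, so Lemma~\ref{lem:inv} holds with $k=1$. The unit generator of $so(\clH)$ acts as $\pm2\partial_\theta$. Hence Lemma~\ref{lem:max} holds with $4\clD_S$ in place of $\clD_S$. By the decomposition into principal angles, two subspaces are joined by at most $\min\{m,n-m\}\le n/2$ pencils. The arguments of Appendices~\ref{apdx:gap} and~\ref{apdx:mix} now give a gap of at least $4$, and the mixing bound with $4t$ in place of $t$.

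For sharpness, take $\Theta=s\diag(I_{m-1},0,0,-I_{n-m-1})$ and $f(P)=P_{mm}$. As $s\to\infty$, $\beta_\Theta$ converges to the uniform law on a pencil. On this pencil, $f=(1+\cos\theta)/2$ and $|\grad f|^2=4f(1-f)=\sin^2\theta$. The Rayleigh quotient tends to $4$. \qed

\subsection{Proof of Theorem \ref{thm:FPF}}
\label{apdx:FPF}

In this proof, $\K_j$ also denotes the vector field $\grad\phi_j$. The operator $\phi\mapsto-\clL_F\phi+\mu_F(\phi)$ is invertible between the H\"older spaces $C^{s+2}$ and $C^s$ for every noninteger $s>0$, and it depends smoothly on $F$. So $\K_j$ is smooth in $(F,x)$. Let $\partial_j$ be the derivative in $F$ along $C_j$. Equation \eqref{eq:poisson} reads
\begin{equation}
 -\dv(\rho_F\K_j)=(h_j-\hat h_j)\rho_F=\partial_j\rho_F. \label{eq:cont}
\end{equation}

By \eqref{eq:ito}, the pair $(F_t,X_t^i)$ solves an ordinary Stratonovich equation. The field driven by $Z^j$ is $(C_j,\K_j)$. The drift is $(F\Omega_t,\,x\Omega_t+w)$, where
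\[
 w=-\frac12\sum_j\big((h_j+\hat h_j)\K_j+\partial_j\K_j\big).
\]
The coefficients are smooth in $(F,x)$, the process $F_t$ does not explode, and $G$ is compact. So there is a unique strong solution, of the form $X_t^i=\Psi_t(X_0^i)$ for a $\mathcal Z_t$-measurable flow of diffeomorphisms $\Psi_t$ \cite{Kunita}.

Differentiate \eqref{eq:cont} and use $\partial_j\hat h_j=\Var_{\mu_F}(h_j)$:
\begin{multline*}
 \dv\big(\rho_F(\partial_j\K_j+(h_j-\hat h_j)\K_j)\big)\\
 =-\big((h_j-\hat h_j)^2-\Var_{\mu_F}(h_j)\big)\rho_F .
\end{multline*}
Add $2\hat h_j\dv(\rho_F\K_j)=-2\hat h_j(h_j-\hat h_j)\rho_F$ and sum over $j$. By \eqref{eq:const},
\[
 2\dv(\rho_Fw)=\sum_j\big(h_j^2-\mu_F(h_j^2)\big)\rho_F=0 .
\]
Also $\rho_{FR}(xR)=\rho_F(x)$ for $R\in G$. Thus each driving field $(C,v)$, including the drift, satisfies $\partial_C\rho_F+\dv(\rho_Fv)=0$. By the Stratonovich chain rule, $\rho_{F_t}(\Psi_t(x))\det D\Psi_t(x)$ is constant in $t$. So $\Psi_t$ pushes $\mu_{F_0}$ forward to $\mu_{F_t}$. Since $X_0^i$ is independent of $Z$, the filter is exact.

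The functions $h_j$ depend only on $\Pi x$, and therefore so do the $\phi_j$. Taking $\psi=\phi_j$ in \eqref{eq:poisson} and using \eqref{eq:gapS},
\[
 \mu_F(|\K_j|_\clG^2)\le\Var_{\mu_F}(h_j)^{1/2}\big(\mu_F(|\K_j|_\clG^2)/\lambda\big)^{1/2}.
\]
Together with \eqref{eq:const}, this gives \eqref{eq:energy}. Admissibility follows because $|u|_\clG^2\le|A|^2\sum_j|\K_j|_\clG^2$. Finally, Duncan's theorem \cite{Duncan} states that
\[
 I(X_0;Z_{[0,T]})=\frac12\,\Ex\int_0^T\sum_j\Var_{\pi_t^*}(h_j)\ud t,
\]
which gives \eqref{eq:info}. \qed

\subsection{Proofs of Theorem \ref{thm:galerkin} and Corollary \ref{cor:large}}
\label{apdx:galerkin}

Fix $F=F_t$, write $\Lambda=\Lambda_t$, and work on $M$. Collect the $h_j$ in the matrix $\eta(y)=y\tilde A$, where $\tilde A=O^TA$ and $|\tilde A|=|A|$. Collect the $\phi_j$ in a matrix $\phi$ in the same way. For a matrix-valued function $\psi$, put $[\psi]^2=\mu_F(\sum_E|D_E\psi|^2)$. The Galerkin solution minimizes $[\phi-\psi]$ over $\psi$ with entries in $\mathcal P_r$. It is therefore enough to exhibit one good $\psi$.

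Let $T=(\log r)/(4\Lambda)$. Since $-\clL\phi=\eta-\mu_F(\eta)$,
\[
 \phi=P_T\phi+\int_0^TP_s\eta\ud s+\text{const}.
\]
By \eqref{eq:gapS}, the spectral theorem and \eqref{eq:energy},
\begin{equation}
 [P_T\phi]\le e^{-\lambda T}[\phi]\le r^{-\lambda/(4\Lambda)}\sqrt n\,|A|/\lambda, \label{eq:tail}
\end{equation}
where $\lambda\le n$ was used.

With the matrices \eqref{eq:gens} and independent Wiener processes $B^E$, let $g_s\in\Mob$ solve
\[
 \ud g_s=\mathbf Fg_s\ud s+\sqrt2\sum_E\mathbf Eg_s\circ\ud B^E_s,\qquad g_0=I .
\]
Then $g_s(y)$ is the diffusion with generator \eqref{eq:L}, so $P_s\eta(y)=\Ex[g_s(y)]\tilde A$. The matrices $\mathbf E$ are skew-symmetric and $\|\mathbf F\|\le\Lambda$. Hence $\|g_s\|\le e^{s\Lambda}\le r^{1/4}$ for $s\le T$, almost surely.

The blocks of $g_s$ satisfy $a^Ta=I+c^Tc$, $dd^T=I+cc^T$ and $a-bd^{-1}c=a^{-T}$. Thus $\|a^{-1}\|\le1$, $\|d^{-1}\|\le1$, and
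\[
 \|d^{-1}c\|=(1-\|d\|^{-2})^{1/2}\le\varrho:=e^{-1/(2\sqrt r)} .
\]
Consequently there is a convergent expansion
\[
 g_s(y)\tilde A=bd^{-1}\tilde A+\sum_{l\ge0}a^{-T}y\,(-d^{-1}cy)^l\,d^{-1}\tilde A .
\]
The term with index $l$ is a polynomial of degree $l+1$ in $y$. Its derivative $D_E$ is a sum of $l+1$ terms $M_1EM_2\tilde A$, where $M_1,M_2$ do not depend on $E$ and $\|M_1\|\|M_2\|\le\varrho^l$. Since $\sum_EE^TE=(n-1)I$, the seminorm $[\cdot]$ of this term is at most $(l+1)\varrho^l\sqrt n\,|A|$.

Define $\psi$ by keeping the terms with $l<r$, taking the expectation, and integrating over $s\in[0,T]$. With numerical constants $C_1,C_2$,
\begin{align*}
 \Big[\int_0^TP_s\eta\ud s-\psi\Big]&\le T\sqrt n\,|A|\sum_{l\ge r}(l+1)\varrho^l\\
 &\le C_1\frac{\sqrt n\,|A|}{\lambda}\,r^{3/2}e^{-\sqrt r/2}\log r\\
 &\le C_2\frac{\sqrt n\,|A|}{\lambda}\,r^{-1/4}.
\end{align*}
Since $\lambda\le\Lambda$, this and \eqref{eq:tail} prove Theorem~\ref{thm:galerkin}.

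\smallskip
For the corollary, take $O=A$, so that $\eta(y)=y$ and $[\eta]^2=(n-1)m$. Let $v=\mu_F(|\eta-\mu_F(\eta)|^2)$. The function $\clL\eta=-(n-1)y+\tF-y\tF^Ty$ has mean zero and is $(n+2\|F\|)$-Lipschitz in the Frobenius norm. Comparing two independent samples gives $\mu_F(|\clL\eta|^2)\le(n+2\|F\|)^2v$. Integration by parts then gives $[\eta]^2\le(n+2\|F\|)v$. On the other hand, \eqref{eq:poisson} gives $v\le[\phi][\eta]$. Therefore
\begin{equation}
 \clE_t=[\phi]^2\ge\frac{(n-1)m}{(n+2\|F\|)^2}. \label{eq:lower}
\end{equation}
By \eqref{eq:Ft}, $F_t=A(tA^TX_t+\tilde W)$, where $\tilde W$ is an $m\times n$ matrix of independent $N(0,t)$ entries. With probability at least $1-e^{-n/2}$, $\|\tilde W\|\le3\sqrt{nt}$ \cite{DS}. On this event, $\Lambda_t\le b_\tau n$. Since $\lambda\ge(1-\alpha)n$, the corollary follows from Theorem~\ref{thm:galerkin} and \eqref{eq:lower}. \qed

\subsection{Proof of Proposition \ref{prop:noise}}
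\label{apdx:noise}

The first sensor function is $\cos\theta$. The posterior has a version that depends weakly continuously on the observation path, in the uniform norm \cite{ClarkCrisan}. For a $C^1$ path $z$, this version is the law of $\theta_t$ under the weight $\exp\int_0^th(\theta_s)^T\dot z_s\ud s$. The law of $Z$ has full support, and the set of measures with gap below $\epsilon$ is weakly open. It suffices to find a measure with zero gap in the weak closure of the posteriors given by $C^1$ paths.

Fix $0<s<\min\{t,1\}$ and set $\dot z^2=0$. Let $\dot z^1$ approximate an impulse of size $\kappa$ at time $t-s$, plus an impulse of size $-2/s$ at time $t$. By bounded convergence, the closure contains the law of $\theta_t$ under the weight $\exp(\kappa\cos\theta_{t-s}-(2/s)\cos\theta_t)$. Letting $\kappa\to\infty$, it contains the measure with density proportional to $p_s(\theta)e^{-(2/s)\cos\theta}$, where $p_s$ is the heat kernel of the circle.

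On $[-\pi,\pi]$, $p_s(\theta)$ is comparable to $s^{-1/2}e^{-\theta^2/(2s)}$, uniformly in $s\le1$. The function $\theta^2/2+2\cos\theta$ has exactly two minimizers $\pm\theta_*$, with $0<\theta_*<\pi$. Letting $s\to0$ shows that the closure contains $\frac12(\delta_{\theta_*}+\delta_{-\theta_*})$. This measure has zero gap, as a smooth function equal to $\pm1$ near $\pm\theta_*$ shows. \qed

\begin{thebibliography}{99}

\bibitem{AC} B.~Andrews and J.~Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. {\em Anal. PDE}, 6, 2013.

\bibitem{BainCrisan} A.~Bain and D.~Crisan. {\em Fundamentals of Stochastic Filtering}. Springer, 2009.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Beckner} W.~Beckner. Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality. {\em Ann. of Math.}, 138, 1993.

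\bibitem{Capel} \'A.~Capel, M.~Castrill\'on-L\'opez, S.~Iblisdir, A.~Lucia, P.~P\'aez-Velasco, and D.~P\'erez-Garc\'ia. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453, 2026.

\bibitem{Chow} W.-L.~Chow. On the geometry of algebraic homogeneous spaces. {\em Ann. of Math.}, 50, 1949.

\bibitem{ClarkCrisan} J.~M.~C.~Clark and D.~Crisan. On a robust version of the integral representation formula of nonlinear filtering. {\em Probab. Theory Related Fields}, 133, 2005.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

\bibitem{Duncan} T.~E.~Duncan. On the calculation of mutual information. {\em SIAM J. Appl. Math.}, 19, 1970.

\bibitem{DV} I.~A.~Dynnikov and A.~P.~Veselov. Integrable gradient flows and Morse theory. {\em St. Petersburg Math. J.}, 8, 1997.

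\bibitem{GLLR} R.~Ge, H.~Lee, J.~Lu, and A.~Risteski. Efficient sampling from the Bingham distribution. In {\em Proc. Algorithmic Learning Theory}, 2021.

\bibitem{hoff} P.~D.~Hoff. Simulation of the matrix Bingham--von Mises--Fisher distribution, with applications to multivariate and relational data. {\em J. Comput. Graph. Statist.}, 18, 2009.

\bibitem{khatri} C.~G.~Khatri and K.~V.~Mardia. The von Mises--Fisher matrix distribution in orientation statistics. {\em J. Roy. Statist. Soc. B}, 39, 1977.

\bibitem{Kunita} H.~Kunita. {\em Stochastic Flows and Stochastic Differential Equations}. Cambridge Univ. Press, 1990.

\bibitem{LMMR} R.~S.~Laugesen, P.~G.~Mehta, S.~P.~Meyn, and M.~Raginsky. Poisson's equation in nonlinear filtering. {\em SIAM J. Control Optim.}, 53, 2015.

\bibitem{LMV} J.~Leake, C.~McSwiggen, and N.~K.~Vishnoi. Sampling matrices from Harish-Chandra--Itzykson--Zuber densities with applications to quantum inference and differential privacy. In {\em Proc. STOC}, 2021.

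\bibitem{lee} T.~Lee. Bayesian attitude estimation with the matrix Fisher distribution on $SO(3)$. {\em IEEE Trans. Automat. Control}, 63, 2018.

\bibitem{LMZ} B.~Li, Y.~Ma, and Z.~Zhang. On the spectral gap of Boltzmann measures on the unit sphere. {\em Statist. Probab. Lett.}, 2021.

\bibitem{LiErdogdu} M.~B.~Li and M.~A.~Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. {\em Bernoulli}, 29, 2023.

\bibitem{MMS} S.~A.~Marvel, R.~E.~Mirollo, and S.~H.~Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. {\em Chaos}, 19, 2009.

\bibitem{PRS} S.~Pathiraja, S.~Reich, and W.~Stannat. McKean--Vlasov SDEs in nonlinear filtering. {\em SIAM J. Control Optim.}, 59, 2021.

\bibitem{survey} A.~Taghvaei and P.~G.~Mehta. A survey of feedback particle filter and related controlled interacting particle systems (CIPS). arXiv:2301.00935, 2023.

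\bibitem{YMM} T.~Yang, P.~G.~Mehta, and S.~P.~Meyn. Feedback particle filter. {\em IEEE Trans. Automat. Control}, 58, 2013.

\bibitem{ZTM} C.~Zhang, A.~Taghvaei, and P.~G.~Mehta. Feedback particle filter on matrix Lie groups. arXiv:1510.01259, 2015.

\bibitem{ZTM2} C.~Zhang, A.~Taghvaei, and P.~G.~Mehta. Feedback particle filter on matrix Lie groups (extended version). arXiv:1701.02416, 2017.

\bibitem{ZQM} Z.~Zhang, B.~Qian, and Y.~Ma. Uniform logarithmic Sobolev inequality for Boltzmann measures with exterior magnetic field over spheres. {\em Acta Appl. Math.}, 116, 2011.

\end{thebibliography}

\end{document}
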